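# Clustering Decomposition: Gaussian Rounding Is Optimal

Claude

*Autonomous unpublished manuscript*

We study the inverse of clustering aggregation. For each pair of objects we are told what fraction of some hidden clusterings separate it, and we must produce clusterings that reproduce these fractions. Gionis, Mannila and Tsaparas raised this problem and left its complexity open. We determine exactly how well it can be approximated in polynomial time. For every continuous measure of error that is convex in the output, the best guarantee is obtained by rounding correlated Gaussian vectors, and any improvement is NP-hard, even on inputs that have an exact decomposition. For clusterings with two clusters the optimal additive error is 0.10525…. The same characterization holds for the general problem of generating categorical data with prescribed marginals of any fixed order. These lower bounds use the reduction behind the recent Unique Games theorem. From classical results alone we also show that the best multiplicative guarantee on similarities is $n^{1-o(1)}$ for $n$ objects.

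Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Clustering aggregation, Marginal problem, Locality-sensitive hashing, Zero knowledge

## 1. INTRODUCTION

Many methods for combining clusterings begin by replacing them with a matrix $X$, where $X_{uv}$ is the fraction of the clusterings that separate objects $u$ and $v$. Gionis et al. [2005, Section 4.1] suggested reversing this step as a route to better algorithms, and noted that they knew no efficient way to do so. We call the reverse step *clustering decomposition*. Exact decomposition is now known to be NP-hard. An approximation algorithm, however, needs only an approximate decomposition, so the question that matters is how close one can get.

One natural method uses the fact that $[1-X_{uv}]$ is positive semidefinite. It draws Gaussian vectors with these correlations and clusters the objects according to where their vectors fall. This method seems wasteful, because it also accepts matrices that come from no clusterings at all. Figure 1 shows such a matrix. Since the three steps from $v_1$ to $v_4$ violate the triangle inequality, every list of clusterings misses one of its entries by more than 0.149.

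| | $v_1$ | $v_2$ | $v_3$ | $v_4$ |
|---|---|---|---|---|
| $v_1$ | 0 | 0.134 | 0.5 | 1 |
| $v_2$ | 0.134 | 0 | 0.134 | 0.5 |
| $v_3$ | 0.5 | 0.134 | 0 | 0.134 |
| $v_4$ | 1 | 0.5 | 0.134 | 0 |

Fig. 1. The values $1-\cos\theta$ for four unit vectors spaced $30^\circ$ apart.

One would expect to do better on matrices that really are decomposable. We prove that no efficient algorithm does. For instance, Figure 1 implies that error 0.149 is NP-hard to achieve on exactly decomposable inputs. The obstacle to such a proof is that the input describes its own solution in detail: a reduction must write down every entry of $X$ without knowing the clusterings.

We obtain three results.

—We characterize the optimal error of clustering decomposition, with or without a bound on the number of clusters (Theorem 1).

—We do the same for marginals of any fixed order over any finite alphabet (Theorem 2). This is an analogue, for reconstructing distributions, of Raghavendra's [2008] theorem on constraint satisfaction.

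—We show that the trivial factor $n$ is essentially optimal for multiplicative error in the similarities $1-X_{uv}$ (Theorem 3).

The lower bounds in Theorems 1 and 2 rely on the Unique Games theorem [OpenAI 2026], which is a preprint, and on a locality property of its reduction. Fact 2 states what we use. Theorem 3 is independent of that work.

Section 2 gives applications, Section 3 definitions, and Section 4 the algorithms. The proofs are in Section 5, and Section 6 evaluates some thresholds. Section 7 discusses earlier work and Section 8 concludes.

## 2. APPLICATIONS OF CLUSTERING DECOMPOSITION

**Aggregation without the inputs:** The BestClustering algorithm of Gionis et al. returns one of the input clusterings, and the aggregation algorithms of Ailon et al. [2008] use one as a candidate. A decomposition would let them run on $X$ alone.

**Hashing:** A locality-sensitive hash for a similarity $S$ is a random clustering that joins $u$ and $v$ with probability $S_{uv}$ [Charikar 2002]. Designing one amounts to decomposing $1-S$.

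**Generating categorical data:** Simulation and data publishing both call for samples that match given low-order statistics. Thresholding a Gaussian vector is a standard heuristic for this [Emrich and Piedmonte 1991]. Theorem 2 shows that, in the worst case, rounding Gaussians is the best that can be done.

## 3. DESCRIPTION OF THE FRAMEWORK

Let $V$ be a set of $n$ objects and let $k\in\{2,3,\dots,\infty\}$. A *$k$-clustering* is a partition of $V$ into at most $k$ clusters. The *distance matrix* of a list of clusterings records the fraction of them that separate each pair. A *loss* is a continuous real function of two arguments that is convex in the second, such as $\ell(x,y)=|x-y|$ on $[0,1]^2$.

**Problem 1 (Clustering decomposition).** *Given the distance matrix $X$ of an unknown list of $k$-clusterings, find a list of $k$-clusterings whose distance matrix $Y$ has small error $\max_{u\ne v}\ell(X_{uv},Y_{uv})$.*

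Any requirement $f(X_{uv})\le Y_{uv}\le g(X_{uv})$ with continuous $f,g$ is expressed by the loss $\max\{f(x)-y,\ y-g(x)\}$. Put
$$\rho_k(x)=1-\frac{k}{k-1}\,x,\qquad \rho_\infty(x)=1-x .$$

**Observation 1.** *For every input of Problem 1, the matrix $[\rho_k(X_{uv})]$ is positive semidefinite with unit diagonal.*

*Proof.* For one clustering it is the Gram matrix obtained by sending the clusters to vertices of a regular simplex, or to orthonormal vectors if $k=\infty$. Now average over the list. □

For the general problem fix integers $q,r\ge2$. A *coloring* is a map $V\to[q]$. Let $\Delta_q\subset\mathbb R^q$ be the set of distributions on $[q]$, with vertices $e_1,\dots,e_q$. Let $\Delta$ be the set of distributions on $[q]^r$. A *table* $\mu$ specifies $\mu_T\in\Delta$ for each tuple $T$ of $r$ distinct objects. The table of a list of colorings gives the distribution of the colors of $T$ under a uniformly random member of the list. Let $L$ be a loss on $\Delta\times\Delta$.

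**Problem 2 (Marginal decomposition).** *Given the table $\mu$ of an unknown list of colorings, find a list whose table $\nu$ has small error $\max_T L(\mu_T,\nu_T)$.*

The parameters $k,q,r$, the loss and the accuracy $\varepsilon$ are constants. Our reductions start from 3SAT, and they either output one instance or correctly declare the formula unsatisfiable.

## 4. ALGORITHMS

A *random function* below is one drawn from a finitely supported distribution.

**The GAUSSIAN algorithm:** This algorithm solves Problem 1. It is specified by a random continuous function $h:\mathbb R^d\to\Delta_k$. When $k=\infty$, the range may be $\Delta_q$ for any finite $q$. Using Observation 1, draw standard Gaussian vectors $Z_v\in\mathbb R^d$ with coordinatewise correlations $\rho_k(X_{uv})$. Draw $h$, and choose the cluster of each $v$ independently from $h(Z_v)$. Repeat $O(\log n)$ times.

Two objects with correlation $\rho$ are separated with probability
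$$\sigma(\rho)=1-\mathbb E\langle h(Z),h(Z')\rangle ,$$
where $Z,Z'$ are $\rho$-correlated. We call $\sigma$ a *Gaussian curve of order $k$*. Taking the infimum over these curves, define
$$\tau_k(\ell)=\inf_\sigma\ \max_{0\le x\le1}\ \ell\big(x,\sigma(\rho_k(x))\big).$$

**The GAUSSIANTABLE algorithm:** This algorithm solves Problem 2. Applying *$\beta$-noise* to a string means replacing each symbol, independently with probability $\beta$, by a uniform one. Write $\alpha^\beta$ for the effect on a distribution $\alpha$. A *scheme* $H$ consists of $\beta\in(0,1)$ and a random continuous function $h:(\mathbb R^q)^d\to\Delta_q$.

Let $(a_v)$ be a random hidden coloring after $\beta$-noise. The input determines the mean and covariance of $(e_{a_v})_{v\in V}$. Draw $d$ independent Gaussian vectors with this mean and covariance, and let $G_v\in(\mathbb R^q)^d$ be their part belonging to $v$. Draw $h$, and color each $v$ independently according to $h(G_v)$. Repeat $O(\log n)$ times.

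If $\mu_T=\alpha$, the colors of $T$ have distribution
$$H(\alpha)=\mathbb E\,[h(G_1)\otimes\dots\otimes h(G_r)].$$
Here $(G_1,\dots,G_r)$ consists of $d$ independent Gaussians with the mean and covariance of $(e_{a_1},\dots,e_{a_r})$ for $a\sim\alpha^\beta$. Define
$$\tau(L)=\inf_H\ \sup_{\alpha\in\Delta}L(\alpha,H(\alpha)).$$

**The MATCHING algorithm:** Identify $V$ with $\mathbb Z_n$ and pick $c$ uniformly. Join each pair of distinct objects with $u+v=c$ with probability $1-X_{uv}$, and leave all other objects as singletons. Every pair is joined with probability exactly $(1-X_{uv})/n$.

## 5. THEORETICAL ANALYSIS

**Theorem 1.** *Fix $k\in\{2,\dots,\infty\}$, a loss $\ell$ and $\varepsilon>0$.*

*(a) GAUSSIAN solves Problem 1 in polynomial time with error at most $\tau_k(\ell)+\varepsilon$, with high probability.*

*(b) Given $X$, and $m$ in unary, it is NP-hard to distinguish the case that $X$ is exactly the distance matrix of $m$ $k$-clusterings from the case that every list of $k$-clusterings has error at least $\tau_k(\ell)-\varepsilon$.*

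**Theorem 2.** *Fix $q,r\ge2$, a loss $L$ and $\varepsilon>0$.*

*(a) GAUSSIANTABLE solves Problem 2 in polynomial time with error at most $\tau(L)+\varepsilon$, with high probability.*

*(b) Given $\mu$, and $m$ in unary, it is NP-hard to distinguish the case that $\mu$ is exactly the table of $m$ colorings from the case that every list of colorings has error at least $\tau(L)-\varepsilon$.*

The error of a given list can be evaluated to any fixed accuracy. Hence an efficient randomized algorithm that beats either threshold by a constant would give NP ⊆ BPP.

### 5.1 The Gaussian algorithms

*Proof of Theorems 1(a) and 2(a).* Fix a curve or scheme within $\varepsilon/2$ of the infimum. There are polynomially many output statistics. By Hoeffding's inequality, $O(\log n)$ repetitions bring all of them within any fixed distance of their expectations, with high probability. Uniform continuity of the loss gives the bound.

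Finite precision suffices. The Gaussians have bounded means and variances, so $h$ can be replaced by a fixed rational piecewise linear approximation on a large box. □

### 5.2 A game that hides its solution

A *projection game* is a distribution on the edges of a bipartite graph, with a label set at each vertex. Each edge carries a map from left labels to right labels, and a labeling *satisfies* the edge if it respects this map. The *value* is the largest probability of satisfying an edge. The game is *unique* if all label sets equal some $[d]$ and all maps are permutations.

We first build a game whose solutions have local statistics that can be computed without finding a solution. It is essential that the gap $\gamma$ does not depend on $t$.

**Lemma 1.** *There is $\gamma>0$ such that for every $t\ge1$ one can compute from a 3SAT formula $\varphi$, in polynomial time, the following: a projection game with label sets of constant size and no constant projections, an integer $m$ in unary, and a distribution on the labels of every set of at most $t$ vertices. They have these properties.*

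*(a) If $\varphi$ is satisfiable, the distributions are exactly the marginals of a list of $m$ labelings, each satisfying all edges.*

*(b) Otherwise the value is at most $1-\gamma$.*

*Proof.* By the PCP theorem [Arora et al. 1998] we may assume that if $\varphi$ is unsatisfiable, every assignment violates a fraction $\gamma_0$ of its clauses. Write a clause $c$ as $\prod_{j=1}^3(s_{i_j}-\epsilon_j)=0$, where the $s_i$ are the variables and $\epsilon_j\in\{0,1\}$.

Let $\mathbb F$ be a field with $N\ge8t\cdot16^t$ nonzero elements. The letters $a,b$ range over these elements. Let $\mathcal P$ be the space of quadruples of polynomials in $x$ of degrees at most $t,t,t,3t$. The game has four kinds of vertices, the first two on the left.

—A *column* $(c,b)$ is labeled by a member of $\mathcal P$.

—A *row* $(c,a)$ is labeled by a polynomial in $y$ of degree at most $t$ with coefficients in $\mathbb F^4$. Its constant term $z$ must obey $\prod_{j\le3}(z_j-\epsilon_j)=az_4$.

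—A *cell* $(c,a,b)$ is labeled by a member of $\mathbb F^4$.

—A *share* $(i,a)$ is labeled by a member of $\mathbb F$.

To draw an edge, pick $c,a,b$ and $j\le3$ uniformly, and make one of three tests at random. The first checks that column $(c,b)$ at $x=a$ equals the cell $(c,a,b)$. The second checks that row $(c,a)$ at $y=b$ equals that cell. The third checks that $z_j$ in row $(c,a)$ equals the share $(i_j,a)$.

**Satisfiable formulas:** Let $s$ satisfy $\varphi$. Choose uniformly random polynomials $p_i$ of degree at most $t$ with $p_i(0)=s_i$. For each clause put
$$P^c=\Big(p_{i_1},\,p_{i_2},\,p_{i_3},\ x^{-1}\prod_j(p_{i_j}-\epsilon_j)\Big),\qquad Q^c(x,y)=P^c(x)+\sum_{l=1}^tM^c_l(x)\,y^l ,$$
with independent uniform $M^c_l\in\mathcal P$. Since the clause is satisfied, $P^c\in\mathcal P$. The labels $Q^c(\cdot,b)$, $Q^c(a,\cdot)$, $Q^c(a,b)$ and $p_i(a)$ satisfy every edge.

Given at most $t$ vertices, choose $t$-element sets $A$ and $B$ containing their indices $a$ and $b$. The shares $p_i(a)$, $a\in A$, are independent and uniform. The matrix $(b^l)_{b\in B,\,1\le l\le t}$ is invertible, so the columns indexed by $B$ are uniform in $\mathcal P$ and independent of each other and of the $p_i$.

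A row $(c,a)$ with $a\in A$ is determined by its values on $B\cup\{0\}$. The values on $B$ come from the columns, and the value at $0$ is a function of three shares at $a$. Cells also come from the columns. This describes the joint distribution without reference to $s$. We output this distribution whether or not $\varphi$ is satisfiable.

Any $t$ labels depend on at most $t'$ random field elements, for a constant $t'$. We may therefore draw these elements from a standard $t'$-wise independent sample space, whose size $m$ is polynomial and does not depend on $s$. This proves (a).

**Unsatisfiable formulas:** Fix a labeling. At most one polynomial of degree at most $t$ matches more than $0.9N$ shares of variable $i$. Set $s_i=1$ if this polynomial exists and has constant term 1, and $s_i=0$ otherwise. We show that $s$ satisfies every clause whose edges fail with conditional probability at most $1/300$. This gives (b) with $\gamma=\gamma_0/300$.

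For such a clause, row $a$ and column $b$ disagree at their cell for at most $0.01N^2$ pairs. Also, each $z_j$ differs from its share in at most $0.03N$ rows.

At least $N/2$ columns disagree with at most $0.02N$ rows each. Choose $4t$ of them. All but $0.04N$ rows agree with at least $2t$ chosen columns. By pigeonhole, some set $B$ of $2t$ chosen columns agrees with a common set $A$ of at least $N/(2\cdot16^t)>3t$ rows.

Interpolate $t+1$ columns of $B$ by a polynomial $Q(x,y)$ of degree at most $t$ in $y$ with coefficients in $\mathcal P$. Each row $a\in A$ equals $Q(a,\cdot)$, because they agree at $t+1$ points. Hence each column $b\in B$ equals $Q(\cdot,b)$, because they agree on $A$. A row that differs from $Q(a,\cdot)$ must then disagree with at least $t$ columns of $B$. There are at most $0.04N$ such rows.

Let $(P_1,\dots,P_4)=Q(\cdot,0)$. The polynomial $\prod_{j\le3}(P_j-\epsilon_j)-xP_4$ has degree at most $3t+1$ and at least $0.96N$ roots, so it is zero. Thus $P_j(0)=\epsilon_j$ for some $j$. Since $P_j$ matches at least $0.93N$ shares of variable $i_j$, we get $s_{i_j}=\epsilon_j$. □

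### 5.3 Unique games with known marginals

Call a reduction *$K$-local* if, with each variable of the new instance, it outputs a rule that computes a value from at most $K$ variables of the old instance. Each old assignment then *induces* a new one. We use the following known reductions.

**Fact 1** [Rao 2011; Håstad 2001; Samorodnitsky and Trevisan 2000]. *For all $\gamma,\xi>0$ and $j\ge2$ there is $K$ with the following property. For every bound on the label sets, there are polynomial-time $K$-local reductions from projection games without constant projections to*

*(a) weighted parity equations, each in three distinct Boolean variables, and*

*(b) weighted tests, each reading at most $j^2+2j$ Boolean variables and accepting at most $4^j$ answers.*

*A labeling that satisfies all edges induces an assignment satisfying weight at least $1-\xi$. If the game has value at most $1-\gamma$, no assignment satisfies weight above $1/2+\xi$ in (a), or above $2^{1-j^2}$ in (b).*

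Both reductions repeat the game $K$ times in parallel, and their variables are bits of the long codes of the repeated labels. Neither Rao's bound nor the two long-code analyses depends on the size of the label sets. In (a), equations with a repeated variable have weight at most $2^{1-2^K}$ and are dropped.

**Fact 2** [OpenAI 2026]. *For every $\eta>0$ there are $\xi>0$, $K$, $d$ and a polynomial-time $K$-local reduction from weighted parity equations in three distinct variables to unique games on $[d]$. An assignment satisfying weight at least $1-\xi$ induces a labeling satisfying weight at least $1-\eta$. If no assignment satisfies weight above $1/2+\xi$, the game has value at most $\eta$.*

Locality is not part of the statement of Theorem 1.1 in that paper. We read it from the construction described in its Section 1.4. A vertex of the basic game is an affine table over a bounded tuple of equations or variables. Its intended label is a fixed function of the value of that table at the assignment, and can be given a default value when one of its equations fails. The remaining steps round weights, subdivide edges and apply a constant number of parallel repetitions. Each step preserves locality.

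**Lemma 2.** *Fix $\eta>0$ and $r\ge 2$. In polynomial time one can either correctly declare $\varphi$ unsatisfiable, or compute a unique game with sides $U,W$ and constant $d$, an integer $m$ in unary, and distributions $\lambda_S$ on the labelings of all sets $S$ of at most $r+1$ vertices, such that:*

*(i) the $\lambda_S$ agree on intersections, and under them a random edge is satisfied with probability at least $1-\eta$;*

*(ii) $\lambda_u(i)\le\eta$ for all $u\in U$ and labels $i$, and a random edge at $u$ ends at any given $w$ with probability at most $\eta$;*

*(iii) if $\varphi$ is satisfiable, the $\lambda_S$ are exactly the marginals of a list of $m$ labelings;*

*(iv) otherwise the game has value at most $\eta$.*

*Proof.* Take $\xi$ and the locality $K_2$ from Fact 2. Then take the locality $K_1$ from Fact 1(a), for this $\xi$ and the $\gamma$ of Lemma 1. Only now choose $t=(r+1)K_1K_2$, and apply Lemma 1 followed by the two reductions. Any $r+1$ induced labels depend on at most $t$ original labels, so Lemma 1 supplies the distributions $\lambda_S$. Properties (iii) and (iv) follow.

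Property (i) can be checked in polynomial time, and it holds when $\varphi$ is satisfiable. If it fails, declare $\varphi$ unsatisfiable.

For (ii), let $R=\lceil1/\eta\rceil$. Replace each $w\in W$ by $R$ clones that share its edges equally and receive the same label. Then append to every label a coordinate in $[R]$, which all edges must preserve. Give this coordinate one uniformly random value common to all vertices. These changes multiply $m$ by $R$ and preserve (i), (iii) and (iv). □

### 5.4 Every decomposition behaves like a Gaussian scheme

Given the output of Lemma 2, take as objects
$$V=W\times[q]^d .$$
A labeling $\psi$ of the game defines the coloring $(w,z)\mapsto z_{\psi(w)}$. For a tuple $T$ of objects, let $\mu_T$ be the distribution of their colors when the labels are drawn from $\lambda$. If $\varphi$ is satisfiable, $\mu$ is exactly the table of $m$ colorings. The next lemma treats the other case. It makes no mention of the loss.

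**Lemma 3.** *For every $\zeta\in(0,1)$ there is $\eta>0$ such that the following holds when the game has value at most $\eta$. For every list of colorings of $V$, with table $\nu$, there is a single scheme $H$ such that each $\alpha\in\Delta$ admits a random tuple $T$ of distinct objects with*
$$\mathbb E\,\|\mu_T-\alpha\|_1\le\zeta\qquad\text{and}\qquad\|\mathbb E\,\nu_T-H(\alpha)\|_1\le\zeta .$$

For a function $f$ on a product probability space, let $f=\sum_Sf^S$ be its orthogonal (Efron–Stein) decomposition. Its degree is the largest $|S|$ with $f^S\neq0$, and $\mathrm{Inf}_i(f)=\sum_{S\ni i}\|f^S\|_2^2$. We need the invariance principle in the following form.

**Fact 3** [Mossel et al. 2010; Isaksson and Mossel 2012]. *For all $s,D$ and $\omega,\kappa>0$ there is $\theta>0$ with the following property. Let $\Omega$ be a finite probability space with atoms of mass at least $\omega$, and let $1,\chi_1,\chi_2,\dots$ be an orthonormal basis of $L^2(\Omega)$. Suppose each coordinate of $g:\Omega^d\to\mathbb R^s$ has degree at most $D$, variance at most 1 and all influences at most $\theta$. Obtain $\tilde g$ from the multilinear expansion of $g$ by replacing the $\chi_l(x_i)$ with independent standard Gaussians. Then $|\mathbb E\Psi(g)-\mathbb E\Psi(\tilde g)|\le\kappa$ for every 1-Lipschitz $\Psi:\mathbb R^s\to\mathbb R$.*

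*Proof of Lemma 3.* Put $\beta=\zeta/(16r)$. For a permutation $\pi$ and a string $x$, define $x^\pi$ by $(x^\pi)_{\pi(i)}=x_i$.

**The scheme:** For a coloring $F$ in the list, let $f_w(x)\in\Delta_q$ be the distribution of $F(w,y)$, where $y$ is $x$ after $\beta$-noise. For $u\in U$ put
$$f_u(x)=\mathbb E\,f_w(x^\pi),$$
averaging over the edges $(u,w,\pi)$ at $u$. Extend $f_u$ to $(\mathbb R^q)^d$ by
$$\bar f_u(z)=\sum_x f_u(x)\prod_{i=1}^d z_{i,x_i}.$$
Let $\mathrm{proj}$ be the Euclidean projection onto $\Delta_q$. The scheme $H$ uses noise $\beta$ and $h=\mathrm{proj}\circ\bar f_u$, with $F$ uniform in the list and $u$ the left end of a random edge. It does not depend on $\alpha$.

**The tuple:** Fix $\alpha$. Draw $u$ and $r$ independent edges $(u,w_j,\pi_j)$. Draw $x_1,\dots,x_r\in[q]^d$ as the rows of a matrix whose $d$ columns are independent samples of $\alpha^\beta$. Apply $\beta$-noise again to get $y_1,\dots,y_r$, and let
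$$T=\big((w_j,y_j^{\pi_j})\big)_{j\le r}.$$
For now we allow repeated objects, for which $\mu_T$ and $\nu_T$ are still defined. By (ii), a repetition has probability at most $r^2\eta$. Conditioning on distinct objects at the end therefore changes each estimate by at most $2r^2\eta$.

**The input on $T$:** Draw labels $\psi$ of $u,w_1,\dots,w_r$ from $\lambda$. By (i), all $r$ edges are satisfied except with probability $r\eta$. When they are, the colors of $T$ form column $\psi(u)$ of the matrix $y$. So $\mu_T$ is within expected distance $2r\eta$ of the distribution that selects column $i$ of $y$ with probability $\lambda_u(i)$.

These columns are independent samples of $\alpha'=(\alpha^\beta)^\beta$, and $\sum_i\lambda_u(i)^2\le\eta$. The mass placed on $a\in[q]^r$ thus has mean $\alpha'(a)$ and variance at most $\eta\,\alpha'(a)$. Also $\|\alpha'-\alpha\|_1\le4r\beta$. By Cauchy–Schwarz,
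$$\mathbb E\|\mu_T-\alpha\|_1\le2r\eta+\sqrt{q^r\eta}+\zeta/4. \tag{1}$$

**Influences:** Let $p$ be one of the $r$ marginals of $\alpha^\beta$. On one coordinate, averaging over the noise fixes constants. It sends a function $g$ of mean zero under $p^\beta$ to a function of mean zero under $p$, with squared norm
$$(1-\beta)^2\,\mathrm{Var}_p(g)\le(1-\beta)\,\mathbb E_{p^\beta}\,g^2 .$$
Both $f_w$ and $f_u$ are noise averages of $\Delta_q$-valued functions. Taking tensor products, each of them satisfies, under $p^{\otimes d}$,
$$\sum_S(1-\beta)^{-|S|}\,\|f^S\|_2^2\le1. \tag{2}$$
In particular each influence is at most 1, and the influences sum to at most $1/\beta$.

Fix $F$, and let $\theta>0$ be a constant chosen below. Call $u$ *bad for $p$* if $\mathrm{Inf}_i(f_u)>\theta$ for some $i$, and label $u$ with this $i$. Label each $w$ uniformly among the at most $2/(\beta\theta)$ coordinates at which $f_w$ has influence at least $\theta/2$, if there are any.

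Influence is convex, so at a bad $u$ at least a $\theta/2$ fraction of the edges have $\mathrm{Inf}_{\pi(i)}(f_w)\ge\theta/2$. Each such edge is satisfied with probability at least $\beta\theta/2$. As the game has value at most $\eta$,
$$\Pr[u\text{ is bad for some marginal of }\alpha^\beta]\le\frac{4r\eta}{\beta\theta^2}. \tag{3}$$

**The output on $T$:** Given $F$, $u$ and $x_1,\dots,x_r$, the colors of the $r$ objects are independent. Hence
$$\mathbb E\,\nu_T=\mathbb E\,[f_u(x_1)\otimes\dots\otimes f_u(x_r)].$$
Fix $F$ and a vertex $u$ that is bad for no marginal. Let $\Omega=([q]^r,\alpha^\beta)$, whose atoms have mass at least $(\beta/q)^r$, and let $g=(f_u(x_1),\dots,f_u(x_r))$.

The substitution of Fact 3 preserves $L^2$ norms. It sends the indicator vectors of each column to Gaussians with the same mean and covariance. Therefore $\tilde g=(\bar f_u(G_1),\dots,\bar f_u(G_r))$. By (2), deleting the terms of degree above $D$ changes each of $g$ and $\tilde g$ by at most $\sqrt r(1-\beta)^{D/2}$ in $L^2$.

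Each of the $q^r$ coordinates of the map $(z_1,\dots,z_r)\mapsto\bigotimes_j\mathrm{proj}(z_j)$ is $r$-Lipschitz, and $\mathrm{proj}$ fixes $f_u(x_j)$. Choose $D$ large, and then apply Fact 3 to the truncation of $g$. This gives a $\theta$, depending only on $q,r,\zeta$, for which
$$\Big\|\,\mathbb E\bigotimes_jf_u(x_j)-\mathbb E\bigotimes_j\mathrm{proj}\,\bar f_u(G_j)\Big\|_1\le\zeta/4 .$$
Averaging over $F$ and $u$ and using (3),
$$\|\mathbb E\,\nu_T-H(\alpha)\|_1\le\zeta/4+\frac{8r\eta}{\beta\theta^2}. \tag{4}$$

Neither $\beta$ nor $\theta$ depends on $\alpha$, $d$ or $\eta$. For small enough $\eta$, the bounds (1) and (4) stay below $\zeta$ after adding $2r^2\eta$. □

### 5.5 The lower bounds

*Proof of Theorem 2(b).* Use the table of Section 5.4. Suppose $\varphi$ is unsatisfiable and a list with table $\nu$ has error $E$. Take $H$ from Lemma 3. The loss is bounded and uniformly continuous, so for small enough $\zeta$ every $\alpha$ satisfies
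$$\begin{aligned}L(\alpha,H(\alpha))&\le L(\alpha,\mathbb E\,\nu_T)+\varepsilon/2\\&\le\mathbb E\,L(\alpha,\nu_T)+\varepsilon/2\\&\le\mathbb E\,L(\mu_T,\nu_T)+\varepsilon\ \le\ E+\varepsilon .\end{aligned} \tag{5}$$
The second step is convexity. Hence $\tau(L)\le E+\varepsilon$. □

*Proof of Theorem 1(b).* First let $k$ be finite, and take $q=k$ and $r=2$. Let $\mathrm{sep}(\alpha)$ be the probability that the two colors differ. Put $X_{uv}=\mathrm{sep}(\mu_{uv})$ and $L(\alpha,\alpha')=\ell(\mathrm{sep}\,\alpha,\mathrm{sep}\,\alpha')$. If $\varphi$ is satisfiable, $X$ is the distance matrix of $m$ $k$-clusterings. Otherwise any list with error $E$ yields a scheme $H$ obeying (5).

Let $\alpha_x$ spread mass $x$ uniformly on unequal pairs of colors and mass $1-x$ uniformly on equal pairs. Let $\Pi$ be the projection onto the vectors of $\mathbb R^k$ with sum zero. Under $\alpha_x^\beta$, each indicator vector has uniform mean and covariance $\Pi/k$, and their cross-covariance is $(1-\beta)^2\rho_k(x)\,\Pi/k$.

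So $G_1$ and $G_2$ are images, under a fixed affine map, of standard Gaussians with correlation $(1-\beta)^2\rho_k(x)$. Such a pair arises from a $\rho_k(x)$-correlated pair by scaling each vector by $1-\beta$ and adding independent Gaussian noise. Averaging $h$ over this noise gives a curve $\sigma$ of order $k$ with $\mathrm{sep}\,H(\alpha_x)=\sigma(\rho_k(x))$. Now (5) says
$$\ell\big(x,\sigma(\rho_k(x))\big)\le E+\varepsilon\qquad\text{for all }x\in[0,1], \tag{6}$$
so $\tau_k(\ell)\le E+\varepsilon$.

For $k=\infty$, choose $q$ so large that moving the arguments of $\ell$ by at most $1/q$ changes it by at most $\varepsilon/3$. Use the reduction for $q$-clusterings with accuracy $\varepsilon/3$. Suppose $\varphi$ is unsatisfiable and some list has distance matrix $Y$ and error $E$. Coloring its clusters at random with $q$ colors gives a list with matrix $(1-1/q)Y$ and error at most $E+\varepsilon/3$. Apply (6) at $x=(1-1/q)x'$, where $\rho_q(x)=1-x'$. This gives $\ell(x',\sigma(1-x'))\le E+\varepsilon$ for all $x'\in[0,1]$. □

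Because $\lambda$ is consistent on triples, these matrices $X$ obey the triangle inequality whether or not $\varphi$ is satisfiable.

### 5.6 The MATCHING algorithm

Say that a random clustering with separation probabilities $Y$ has *distortion* at most $D$ if
$$(1-X_{uv})/D\le1-Y_{uv}\le1-X_{uv}\qquad\text{for all }u\ne v .$$
MATCHING has distortion $n$.

**Theorem 3.** *Fix $\varepsilon>0$. Unless NP ⊆ BPP, no randomized polynomial-time algorithm distinguishes distance matrices of lists of clusterings from matrices for which every random clustering has distortion above $n^{1-\varepsilon}$.*

*Proof.* Apply Lemma 1 and Fact 1(b) with $\xi=1/4$, a large $j$, and $t=2(j^2+2j)K$. We can then compute a joint distribution for the variables of any two tests, which is the true one when $\varphi$ is satisfiable.

Discard the tests whose computed acceptance probability is below $1/2$. If they have more than half the weight, $\varphi$ is unsatisfiable. Otherwise renormalize. For unsatisfiable $\varphi$, no assignment now passes weight above $2^{2-j^2}$.

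Let $B\ge8$ bound the number of variables, and put $R=\lceil\log_2B\rceil$ and $M=2^{(j^2-2)R}$. Draw $M$ independent *trials*. Each trial consists of $R$ independent tests, to be applied to $R$ separate assignments.

If $\varphi$ is unsatisfiable, a fixed tuple of assignments passes a trial with probability at most $1/M$. It therefore passes $J=RB+10$ or more trials with probability at most $1/J!\le2^{-J}$. By a union bound, except with probability $2^{-10}$, every tuple of assignments passes fewer than $J$ trials.

The objects are a root and all *views*, a view being a trial together with accepting answers to its tests. Thus $n\le1+4^{jR}M\le2^{(j^2+2j)R}$. For satisfiable $\varphi$, draw $R$ independent induced assignments, cluster the root with all views that agree with them, and leave the rest as singletons. Each similarity is a product of $R$ probabilities that we can compute. Define $1-X$ by these products for every $\varphi$.

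Views that contradict each other have similarity zero, and the similarities to the root sum to at least $2^{-R}M$. Suppose $\varphi$ is unsatisfiable and some random clustering has distortion $D$. The cluster of the root never contains contradictory views, so its views belong to distinct trials and extend to one tuple of assignments. There are fewer than $J$ of them. Hence
$$D\ge\frac{2^{-R}M}{J}\ge2^{(j^2-5)R},$$
which exceeds $n^{1-\varepsilon}$ for large $j$. □

## 6. EVALUATION OF THE THRESHOLDS

**Corollary 1.** *For the additive loss $|x-y|$,*
$$\tau_2=\frac{\sqrt{\pi^2-4}-2\arccos(2/\pi)}{2\pi}=0.10525\ldots,\qquad 0.149<\tau_\infty<0.221 .$$

*Proof.* **Two clusters:** A hyperplane gives the curve $\arccos(\rho)/\pi$, which is a uniform limit of Gaussian curves. Its largest deviation from $x=(1-\rho)/2$ occurs at $\rho=\pm\sqrt{1-4/\pi^2}$ and equals the stated number. Borell's theorem [Borell 1985; Khot et al. 2007] says that $\mathbb E f(Z)f(Z')\ge\frac2\pi\arcsin\rho$ whenever $|f|\le1$ and $\rho\le0$. So every curve of order 2 has $\sigma(\rho)\le\arccos(\rho)/\pi$ for $\rho\le0$, and none does better.

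**Any number of clusters:** Apply a curve to the vectors of Figure 1. The triangle inequality gives $\sigma(0)\le3\sigma(\sqrt3/2)$. Its error $E$ therefore satisfies $1-E\le3(1-\sqrt3/2+E)$, so $E\ge(3\sqrt3-4)/8>0.149$.

For the upper bound, cut with two orthogonal hyperplanes with probability $3/4$, and with three otherwise. A pair with similarity $\rho\in[0,1]$ is joined with probability $g(z)=(3z^2+z^3)/4$, where $z=1-\arccos(\rho)/\pi$. By the first part, $\rho/2+0.3947\le z\le(1+\rho)/2$. The function $g((1+\rho)/2)-\rho$ is convex, so it is at most its larger endpoint value $7/32$. The function $\rho-g(\rho/2+0.3947)$ increases on $[0,1]$ and is below $0.221$ at $\rho=1$. □

Higher-order statistics can be lost entirely. Let $q=2$ and $r=3$, and let $L$ be the absolute error in the probability of even parity. The uniform distributions on even and on odd triples have the same first two moments, so every scheme treats them alike. Thus $\tau(L)=1/2$, the error of uniformly random colorings.

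## 7. RELATED WORK

Exact versions of our problems are NP-hard [Avis and Deza 1991; Pitowsky 1991]; Caprara et al. [2026] give recent variants. Chierichetti et al. [2014] showed that it is NP-hard to distinguish hashable similarities from those at total distance $n^{2-\varepsilon}$ from every hashable one. This is an error per entry that tends to zero. The distortion of Section 5.6 is due to Chierichetti et al. [2019].

The closest result with constant error is by Ullman and Vadhan [2011]. They combine signatures with PCPs to show that private synthetic data cannot be generated efficiently, even for pairwise marginals. Since noisy marginals can be released privately, their method also yields hardness of reconstruction with constant error. It assumes one-way functions and concerns the search problem. We prove NP-hardness of the decision problem and locate the threshold for every loss.

Gaussian rounding goes back to Goemans and Williamson [1995]. Lemma 3 uses the influence decoding of Khot et al. [2007], and Raghavendra's [2008] idea of turning a low-influence function into a rounding algorithm. Austrin and Håstad [2013] study a related question about which distributions on constraint tuples an efficient algorithm can produce. In these works the algorithm receives constraints. Here it receives all the marginals of a solution, and their hardness results do not by themselves apply.

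Zero-knowledge PCPs were constructed by Kilian et al. [1997], and with perfect zero knowledge and constantly many queries by Gur et al. [2025]. Lemma 1 is an elementary construction of this kind, using the secret-sharing ideas of Ben-Or et al. [1988] and Ishai et al. [2007]. Feige and Kilian [1998] used zero knowledge to prove inapproximability of the chromatic number. Theorem 3 follows their approach and uses the graph of Feige et al. [1996].

## 8. CONCLUDING REMARKS

We have determined the best entrywise guarantee for reconstructing clusterings, or categorical data, from their local statistics. In the worst case, the existence of an exact decomposition gives an efficient algorithm nothing beyond a positive semidefinite covariance matrix. In particular, no entrywise reconstruction of the kind proposed by Gionis et al. can improve on Gaussian rounding.

Two questions remain. We have characterized $\tau_\infty$ but not found it in closed form, which is a problem about optimal partitions of Gaussian space. We also do not know whether Lemma 2 follows from the bare statement of the Unique Games theorem, without locality.

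## REFERENCES

Ailon, N., Charikar, M., and Newman, A. 2008. Aggregating inconsistent information: ranking and clustering. *J. ACM 55*.

Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. 1998. Proof verification and the hardness of approximation problems. *J. ACM 45*.

Austrin, P. and Håstad, J. 2013. On the usefulness of predicates. *ACM Trans. Comput. Theory 5*.

Avis, D. and Deza, M. 1991. The cut cone, $L^1$ embeddability, complexity, and multicommodity flows. *Networks 21*.

Ben-Or, M., Goldwasser, S., and Wigderson, A. 1988. Completeness theorems for non-cryptographic fault-tolerant distributed computation. In *STOC*.

Borell, C. 1985. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete 70*.

Caprara, A., Furini, F., Gentile, C., Liberti, L., and Lodi, A. 2026. Hardness of some optimization problems over correlation polyhedra. arXiv:2605.02896.

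Charikar, M. 2002. Similarity estimation techniques from rounding algorithms. In *STOC*.

Chierichetti, F., Kumar, R., and Mahdian, M. 2014. The complexity of LSH feasibility. *Theoret. Comput. Sci. 530*.

Chierichetti, F., Kumar, R., Panconesi, A., and Terolli, E. 2019. On the distortion of locality sensitive hashing. *SIAM J. Comput. 48*.

Emrich, L. and Piedmonte, M. 1991. A method for generating high-dimensional multivariate binary variates. *Amer. Statist. 45*.

Feige, U., Goldwasser, S., Lovász, L., Safra, S., and Szegedy, M. 1996. Interactive proofs and the hardness of approximating cliques. *J. ACM 43*.

Feige, U. and Kilian, J. 1998. Zero knowledge and the chromatic number. *J. Comput. Syst. Sci. 57*.

Gionis, A., Mannila, H., and Tsaparas, P. 2005. Clustering aggregation. Full version of the paper in *ICDE*.

Goemans, M. and Williamson, D. 1995. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM 42*.

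Gur, T., O'Connor, J., and Spooner, N. 2025. A zero-knowledge PCP theorem. In *STOC*.

Håstad, J. 2001. Some optimal inapproximability results. *J. ACM 48*.

Isaksson, M. and Mossel, E. 2012. Maximally stable Gaussian partitions with discrete applications. *Israel J. Math. 189*.

Ishai, Y., Kushilevitz, E., Ostrovsky, R., and Sahai, A. 2007. Zero-knowledge from secure multiparty computation. In *STOC*.

Khot, S., Kindler, G., Mossel, E., and O'Donnell, R. 2007. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput. 37*.

Kilian, J., Petrank, E., and Tardos, G. 1997. Probabilistically checkable proofs with zero knowledge. In *STOC*.

Mossel, E., O'Donnell, R., and Oleszkiewicz, K. 2010. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math. 171*.

OpenAI. 2026. The Unique Games Theorem. Preprint dated September 23, github.com/openai/math.

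Pitowsky, I. 1991. Correlation polytopes: their geometry and complexity. *Math. Programming 50*.

Raghavendra, P. 2008. Optimal algorithms and inapproximability results for every CSP? In *STOC*.

Rao, A. 2011. Parallel repetition in projection games and a concentration bound. *SIAM J. Comput. 40*.

Samorodnitsky, A. and Trevisan, L. 2000. A PCP characterization of NP with optimal amortized query complexity. In *STOC*.

Ullman, J. and Vadhan, S. 2011. PCPs and the hardness of generating private synthetic data. In *TCC*.
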